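\documentclass[11pt,fleqn]{article}

\usepackage{amsmath,amssymb}
\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sN}{\mathsf{N}}

\title{{\bf Travelling salesman paths and trees\\ under four-point conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The path version of the Travelling Salesman Problem (Path-TSP) asks for a shortest spanning
tree in which two given cities have degree one and all other cities have degree two.
In the tree version, every city comes with its own prescribed degree.

We determine the complexity of both problems on each of the 18 classes of symmetric distance
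matrices that are defined by four-point inequalities, imposed on all quadruples of cities in
a given numbering.
The Path-TSP is polynomially solvable on the same 14 classes as the classical TSP, and it is
NP-hard on the other four.
The tree version is polynomially solvable on 12 of these 14 classes.
It is strongly NP-hard on the remaining two, which are the Demidenko matrices and the relaxed
Kalmanson matrices.
\end{abstract}

\medskip
\section{Introduction}
Many easy cases of the travelling salesman problem (TSP) go back to a single operation:
delete two edges of a tour and reconnect their four endpoints in another way.
If the distance matrix tells us in advance which reconnection is cheaper, then an optimal
tour may be forced into a shape over which one can optimize efficiently.
The surveys by Gilmore, Lawler \& Shmoys \cite{GLS} and by Burkard \& al \cite{BSurv}
describe the resulting theory.
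We ask how much of this theory depends on the solution being a closed tour.

Throughout, an instance consists of the cities $1,\ldots,n$ and a symmetric integer distance
matrix $C=(c_{ij})$.
In the \emph{Path-TSP} we look for a shortest Hamiltonian path between two given cities.
In the \emph{tree problem} we are given positive integers $f(1),\ldots,f(n)$ with sum $2n-2$,
and we look for a shortest \emph{$f$-tree}, that is, a spanning tree in which every city $v$
has degree $f(v)$.
The Path-TSP is the special case of the tree problem with two leaves.
The TSP in turn reduces to $n-1$ instances of the Path-TSP, one for each possible neighbor of
city~$1$.
All three problems are NP-hard on general matrices \cite{GJ}.

\paragraph{Four-point conditions for the TSP.}
Four cities $i<j<k<\ell$ can be paired up by two edges that lie \emph{side by side}, that
\emph{cross}, or that are \emph{nested}.
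The respective lengths are
\[ \sS=c_{ij}+c_{k\ell},\qquad \sX=c_{ik}+c_{j\ell},\qquad \sN=c_{i\ell}+c_{jk}. \]
A \emph{four-point condition} is an inequality between two of these sums that is required for
all $i<j<k<\ell$.
Each of the 18 non-trivial partial orders on $\{\sS,\sX,\sN\}$ defines a
\emph{four-point class} of matrices.
Among them are the matrices of Supnick \cite{Supnick} ($\sS\le\sX\le\sN$),
of Kalmanson \cite{Kalmanson} ($\sS,\sN\le\sX$),
of Demidenko \cite{Demidenko} ($\sS\le\sX$) and
of Van der Veen \cite{Veen} ($\sS\le\sN$),
as well as the \emph{relaxed Kalmanson} matrices ($\sN\le\sX$).
(The Van der Veen condition is sometimes imposed only for $k=j+1$. We need it for all quadruples.)

Deineko, Klinz, Tiskin \& Woeginger \cite{DKTW} classified the TSP under four-point conditions.
It is NP-hard under the single condition $\sX\le\sN$, by a result of Deineko \& Tiskin
\cite{DT}.
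It is also NP-hard under the pair of conditions $\sX,\sN\le\sS$, and hence under each of these
two alone.
On the other 14 classes it is polynomially solvable.

\paragraph{Four-point conditions for paths and trees.}
Garcia \& Tejel \cite{Garcia} solved the Path-TSP for points in convex position.
\c{C}ela, Deineko \& Woeginger \cite{CDW} noted that this solution covers all Kalmanson
matrices, and they gave an $O(n^6)$ algorithm for Demidenko matrices.
Their result settles the six four-point classes that satisfy $\sS\le\sX$.
It also shows that paths behave quite differently from tours: where an optimal tour
changes its direction twice, an optimal path may have to spiral around its endpoints.

Spanning trees with degree constraints form a classical topic in network design.
Papadimitriou \& Vazirani \cite{PV} proved that a shortest spanning tree of maximum degree three
is NP-hard to find even in the Euclidean plane.
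Singh \& Lau \cite{SL} showed that the optimal length can be reached in polynomial time if
every degree may be off by one.
If the length of an edge is a suitable function of the degrees of its endpoints, then a greedy
construction is optimal; see Wang \cite{Wang}.
We know of no published work on arbitrary degree sequences under four-point conditions.

\paragraph{Contribution and organization of the paper.}
We classify both problems on all four-point classes.

\begin{theorem}\label{th:main}
Let the cities be numbered so that the distance matrix lies in a given four-point class.
Then the complexity of the Path-TSP and of the tree problem is as stated in
Table~\ref{tab:main}.
On Demidenko matrices and on relaxed Kalmanson matrices the tree problem is strongly NP-hard.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Conditions & Classes & TSP & Path-TSP & Trees\\
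\hline\hline
$\sS\le\sN$ & 1 & P & P & P\\
a fixed sum is the smallest & 9 & P & P & P\\
$\sS,\sN\le\sX$; \ $\sS,\sX\le\sN$ & 2 & P & P & P\\
\hline
$\sS\le\sX$; \ $\sN\le\sX$ & 2 & P & P & NP-hard\\
\hline
$\sX\le\sN$; \ $\sX\le\sS$; \ $\sN\le\sS$; \ $\sX,\sN\le\sS$ & 4 & NP-hard & NP-hard & NP-hard\\
\hline
\end{tabular}
\caption{The 18 four-point classes. The second row includes the six total orders, and
P stands for polynomially solvable.}
\label{tab:main}
\end{table}

Thus every four-point class that makes tours easy also makes paths easy, and exactly two of
these classes fail to make trees easy.
The last row of the table is inherited from the TSP through the Turing reduction mentioned
above, and the entry for the Path-TSP under $\sS\le\sX$ is the theorem of \cite{CDW}.
All other entries for paths and trees are proved below.
Every class in the first three rows satisfies $\sS\le\sN$, or $\sS,\sN\le\sX$, or
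$\sX\le\sS,\sN$, or $\sN\le\sS,\sX$, so that four algorithms suffice for these rows.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:forb} carries the forbidden pairs of arcs from \cite{CDW} over to trees,
sets up the dynamic program used by all our algorithms, and applies it to Kalmanson matrices.
Section~\ref{sec:path} solves the Path-TSP on relaxed Kalmanson matrices.
Sections~\ref{sec:veen} and~\ref{sec:min} solve the tree problem on Van der Veen matrices and
in the cases where $\sX$ or $\sN$ is the smallest sum.
The two hardness proofs are in Section~\ref{sec:hard}, and Section~\ref{sec:remarks} lists
some open questions.

\section{Definitions, notations and preliminaries}
\label{sec:def}

\subsection{Trees and arcs}
We write $[a,b]$ for the interval $\{a,a+1,\ldots,b\}$.
Sometimes we place the cities clockwise on a circle, and then we speak of
\emph{cyclic intervals}.
An edge $ij$ with $i<j$ has the \emph{left endpoint} $i$ and the \emph{right endpoint} $j$.
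Forests are identified with their edge sets.

An \emph{arc} $(u,v)$ of a tree is an edge together with a direction from its \emph{tail} $u$
to its \emph{head} $v$.
A path in the tree may traverse an arc forwards or backwards.
Two arcs on different edges are \emph{aligned} if some path traverses both of them forwards.
Reversing one of the two arcs turns an aligned pair into a non-aligned pair, and vice versa.
A \emph{bundle} is a set of at least two arcs on different edges, no two of which are aligned.

\begin{observation}\label{ob:arcs}
The following statements hold in every tree.
\begin{itemize}
\item[(i)] If an arc $g$ is aligned with neither of two aligned arcs $e$ and $e'$, then some
path traverses $e$ and $e'$ forwards and $g$ backwards.
\item[(ii)] After the edges of a bundle have been deleted, either one component contains all
tails, or one component contains all heads.
\end{itemize}
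\end{observation}
\proof
(i) Consider the path that starts with one of $e,e'$ and ends with the other.
If $g$ lies in a branch attached to an inner city of this path, then $g$ is aligned with $e$ or
with $e'$.
Hence $g$ lies on the path or on an extension of it, and there it is traversed backwards.

(ii) Contract the components.
Among any three arcs on a path two are aligned, so the contracted tree is a star.
An arc that enters its center would be aligned with an arc that leaves it.
\qed

\smallskip
In the first case of (ii) we call the bundle \emph{diverging}, and in the second case
\emph{converging}.
In a diverging bundle each arc points away from all the others, and the heads are distinct.
Two bundles with two common arcs are of the same type.

\subsection{Classes of matrices}
\begin{lemma}\label{le:gap}
If $\sS<\sN$ holds for all quadruples, then $\sS<\sX$ holds for all quadruples with $k\ge j+2$.
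The same is true with both inequalities reversed.
\end{lemma}
\proof
Choose $m$ with $j<m<k$, and add $c_{ij}+c_{mk}<c_{ik}+c_{jm}$ to
$c_{jm}+c_{k\ell}<c_{j\ell}+c_{mk}$.
For the second statement, consider $-C$.
\qed

\smallskip
Next we remove ties.
The matrix with entries $(i-j)^2$ satisfies $\sS<\sX<\sN$, and the matrix with entries
$|i-j|\,(n-|i-j|)$ satisfies $\sS,\sN<\sX$.
For each class treated in Sections~\ref{sec:forb}--\ref{sec:min}, one of these two matrices or
its negative satisfies the defining inequalities strictly; call this matrix $P$.
Let $Q$ assign the values $2^0,\ldots,2^{r-1}$ to the $r=\binom{n}{2}$ edges, and replace $C$ by
$2^r(n^3C+P)+Q$.
This takes polynomial time, and a shortest $f$-tree for the new matrix is also shortest for $C$.
In Sections~\ref{sec:forb}--\ref{sec:min} we therefore assume that
\emph{the defining inequalities are strict and that distinct edge sets have distinct lengths}.
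We denote the unique shortest $f$-tree by $T^*$.

\section{Forbidden pairs of arcs and the assembly of optimal trees}
\label{sec:forb}
Let $(u,v)$ and $(x,y)$ be aligned arcs with four distinct endpoints.
We say that they \emph{exchange to} the edges $ux$ and $vy$.
They form a \emph{forbidden pair} if $c_{ux}+c_{vy}<c_{uv}+c_{xy}$.
For paths on Demidenko matrices, the forbidden pairs of \cite{CDW} are those in which two
crossing arcs exchange to two edges side by side.

\begin{lemma}\label{le:forb}
The tree $T^*$ contains no forbidden pair of arcs.
\end{lemma}
\proof
Let a path visit $u,v,x,y$ in this order.
Deleting $uv$ and $xy$ leaves three components, which contain $u$, both of $v$ and $x$, and $y$,
respectively.
Adding $ux$ and $vy$ therefore yields another $f$-tree, which cannot be shorter than $T^*$.
\qed

\smallskip
Any two disjoint edges of a tree can be directed so that they are aligned.
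Hence two edges of $T^*$ never form the longest of the three pairings of their endpoints.

Our algorithms build $T^*$ from subforests with short descriptions.
An integer vector $d$ with $0\le d\le f$ is a \emph{$k$-step vector} if $[1,n]$ can be
partitioned into at most $k$ intervals, on each of which $d$ or $f-d$ is constant.
There are $n^{O(k)}$ such vectors.
A city $v$ is \emph{open} in a forest if its degree lies strictly between $0$ and $f(v)$.

\begin{definition}
A forest is \emph{$k$-simple} if it has at most $k$ open cities and its degrees form a
$k$-step vector.
A forest can be \emph{$k$-assembled} from a list $\mathcal{L}$ if it belongs to $\mathcal{L}$,
or if it is $k$-simple and the disjoint union of two forests that can be $k$-assembled from
$\mathcal{L}$.
\end{definition}

\begin{lemma}\label{le:dp}
Let $k$ be fixed.
If $T^*$ can be $k$-assembled from a given list $\mathcal{L}$, then $T^*$ can be found in time
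polynomial in the size of the instance and of $\mathcal{L}$.
\end{lemma}
\proof
The \emph{signature} of a forest consists of its degree vector and of the partition of its open
cities according to its components.
The $k$-simple forests have $n^{O(k)}$ signatures.

Let $F\subseteq T^*$, and let $F'$ be a forest with the same signature.
Replacing $F$ by $F'$ gives a multigraph with degrees $f$ and hence with $n-1$ edges.
Both forests meet $T^*-F$ only in their open cities, and they connect these cities in the same
way.
So the new multigraph has no cycle and is an $f$-tree.
Consequently $F$ is the unique shortest forest with its signature.

We keep a table with the shortest forest found so far for each signature.
In each of $n$ rounds we try all unions of two forests taken from the table or from
$\mathcal{L}$, and we update the table whenever the union is a $k$-simple forest.
By induction on the number of edges, every union in the assembly of $T^*$ enters the table and
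stays there.
\qed

\smallskip
Below, $O(1)$ always hides an absolute constant, so that one sufficiently large $k$ serves all
purposes.
We thus simply speak of step vectors, simple forests and assemblies.
A simple forest remains simple when $O(1)$ edges of $T^*$ are added or deleted.
Our first application is the standard recursion for non-crossing trees on a convex polygon.

\begin{theorem}\label{th:kalm}
The tree problem is polynomially solvable on matrices with $\sS,\sN\le\sX$.
\end{theorem}
\proof
By Lemma~\ref{le:forb}, no two edges of $T^*$ cross.
Call $[a,b]$ \emph{closed} if it induces a subtree of $T^*$ and no city strictly between $a$ and
$b$ has a neighbor outside $[a,b]$.
Such a subtree is simple, and $[1,n]$ is closed.
Let $[a,b]$ be closed with $a<b$, and let $m$ be the largest neighbor of $a$ in it.
If $m<b$, then no edge joins $[a,m-1]$ to $[m+1,b]$, and the subtree is the union of the subtrees
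on the closed intervals $[a,m]$ and $[m,b]$.
If $m=b$, then deleting $ab$ leaves two subtrees that do not cross, and these occupy two closed
intervals.
Hence $T^*$ can be assembled from single edges.
\qed

\section{Efficient solution of the Path-TSP with a relaxed Kalmanson matrix}
\label{sec:path}
In this section $\sN<\sX$ holds and $T^*$ is a path.
If we walk along $T^*$, then two crossing edges are both traversed in increasing direction or
both in decreasing direction, since otherwise they would exchange to a nested pair.

\begin{lemma}\label{le:four}
Every edge of $T^*$ is crossed by at most four other edges.
\end{lemma}
\proof
Consider an edge $ik$ with $i<k$, and direct the path so that it contains the arc $(i,k)$.
By symmetry it suffices to show that at most two crossing edges have an endpoint below $i$.
Suppose that $g_1,g_2,g_3$ are three such edges, in their order along the path.
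Each of them leads from $[1,i-1]$ into $[i+1,k-1]$.

For $r=1,2$ let $(y_r,x_r)$ be the last arc before $g_{r+1}$ that enters $[1,i-1]$ from outside.
It comes after $g_r$, so $x_1\ne x_2$.
We have $y_r\ne i$, because $i$ is followed by $k$.
Since the decreasing arc $(y_r,x_r)$ cannot cross $(i,k)$, it follows that $y_r\ge k$.

Choose $\{r,r'\}=\{1,2\}$ with $x_r<x_{r'}$.
The subpath from $x_r$ to the head of $g_{r+1}$ stays below $k$.
It does not contain $x_{r'}$, whose predecessor is $y_{r'}$.
Hence it contains an increasing arc from a city below $x_{r'}$ to a city strictly between
$x_{r'}$ and $y_{r'}$.
This arc crosses the decreasing arc $(y_{r'},x_{r'})$, which is a contradiction.
\qed

\smallskip
Convex drawings with few crossings per edge can be split recursively along chords with few
crossings; see Firman \& al \cite{Firman}.
We include the short argument in the form that we need.

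\begin{theorem}\label{th:path}
The Path-TSP is polynomially solvable on matrices with $\sN\le\sX$.
\end{theorem}
\proof
An edge \emph{escapes} from $[a,b]$ if it joins a city strictly between $a$ and $b$ to a city
outside $[a,b]$.
Call $[a,b]$ \emph{light} if at most seven edges of $T^*$ escape from it.
A light interval induces a simple forest, and $[1,n]$ is light.
We claim that every light interval with $b>a+1$ contains a city $m\ne a,b$ for which $[a,m]$ and
$[m,b]$ are light.

If no edge escapes from $[a,b]$, let $m$ be the largest neighbor of $a$ in $[a+1,b-1]$, or
$m=a+1$ if there is none.
In the latter case nothing escapes from $[a,m]$ or $[m,b]$.
In the former case every such escaping edge crosses $am$, and Lemma~\ref{le:four} applies.

Otherwise, sort the escaping edges by their endpoints in $[a,b]$.
Let $g$ be a median edge, and let $m$ be its endpoint in $[a,b]$.
Of the edges that escape from $[a,m]$, at most three also escape from $[a,b]$.
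All others cross $g$, so there are at most four of them.
The same holds for $[m,b]$, and the claim is proved.

The forest on $[a,b]$ consists of the forests on $[a,m]$ and $[m,b]$ and of at most $15$ further
edges.
Hence $T^*$ can be assembled from single edges, and Lemma~\ref{le:dp} completes the proof.
\qed

\section{Efficient solution of the tree problem with a Van der Veen matrix}
\label{sec:veen}
If the leaves lie far from the cities of high degree, then many edges of an $f$-tree run in
parallel, and we cannot afford to add them one at a time.
We show that such edges form bundles, and that a whole run of bundles can be computed at once.

In this section $\sS<\sN$ holds.
We direct every edge of $T^*$ from its left to its right endpoint.
For $g\in[1,n]$ let $E_g$ be the set of arcs $(u,v)$ with $u\le g<v$.
We call $g$ \emph{wide} if at least two arcs in $E_g$ avoid both cities $g$ and $g+1$, and
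\emph{narrow} otherwise.

\begin{lemma}\label{le:veen}
If $g$ is wide, then $E_g$ is a bundle.
If $g$ and $g+1$ are wide, then their bundles are of the same type.
\end{lemma}
\proof
Two aligned arcs in $E_g$ have four distinct endpoints and exchange to two edges side by side.
By Lemmas~\ref{le:gap} and~\ref{le:forb} they must cross, with $g$ as the tail of one and $g+1$
as the head of the other.
So an arc that avoids $g$ and $g+1$ is aligned with no arc of $E_g$.

Contract the components of $T^*-E_g$.
Every node of the resulting tree is a source or a sink.
Hence the first and the last arc of any path with three edges are aligned.
Each of the two arcs that avoid $g$ and $g+1$ therefore touches all other arcs.
This forces the contracted tree to be a star, and $E_g$ is a bundle.
The two arcs also lie in $E_{g+1}$, which proves the second statement.
\qed

\begin{theorem}\label{th:veen}
The tree problem is polynomially solvable on matrices with $\sS\le\sN$.
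\end{theorem}
\proof
For every pair of step vectors, compute a shortest multiset of increasing arcs that has these
vectors as its out-degrees and in-degrees, if one exists.
This is a transportation problem.
Let $\mathcal{L}$ consist of the solutions that are forests and of all single edges.
We show that $T^*$ can be assembled from $\mathcal{L}$.

Let $F_g$ be the set of arcs of $T^*$ with tail below $g$.
If $g$ is narrow, then at most one arc of $F_g$ has its head above $g+1$, and so $F_g$ is simple.
Both $1$ and $n$ are narrow, with $F_1=\emptyset$ and $F_n=T^*$.
It remains to get from $F_g$ to $F_h$ for two successive narrow values $g<h$.
If $h=g+1$, then the two forests differ in at most three edges.
Otherwise let $P$ be the set of arcs with tail in $[g,h-1]$ and head in $[g+2,n]$.
Then $F_h$ consists of $F_g$, of $P$, and possibly of the arc $(g,g+1)$.
We claim that $P\in\mathcal{L}$.

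By Lemma~\ref{le:veen}, the bundles $E_{g+1},\ldots,E_{h-1}$ are all of one type.
Suppose that they diverge.
Then $[1,x]$ induces a subtree for every $x\in[g+1,h-1]$.
Hence each city $v\in[g+2,h-1]$ has one smaller neighbor and $f(v)-1$ larger neighbors.
Since $g$ and $h$ are narrow, the out-degrees and in-degrees of $P$ are step vectors.

Now replace $P$ by any multiset of increasing arcs with the same out-degrees and in-degrees.
The edges inside $[1,g+1]$ and inside $[h,n]$ do not change.
Every city in $[g+2,h-1]$ still has a smaller neighbor, so $[1,h-1]$ remains connected.
Every component of the forest on $[h,n]$ still receives an arc from $[1,h-1]$.
The result is connected, and thus it is an $f$-tree.
Therefore $P$ is the unique optimal solution of its transportation problem.

If the bundles converge, then $[h,n]$ induces a subtree, and each city in $[g+2,h-1]$ has exactly
one larger neighbor.
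The mirror image of the above argument applies.
\qed

\section{Efficient solution of the tree problem: the cases where $\sX$ or $\sN$ is smallest}
\label{sec:min}
In the two remaining easy cases, optimal edges tend to join distant cities.
We therefore move through the cities at two places simultaneously.

\subsection{Sweeps}
Every edge has two \emph{ends}, one at each endpoint, so that city $v$ carries $f(v)$ ends.
Suppose that we set aside at most four edges of $T^*$, give every other edge one red and one
blue end, and arrange these ends in a sequence.
We direct each such edge from its earlier to its later end, and we give the arc the color of
its tail.
Let $E_t$ be the set of arcs whose tail is among the first $t$ ends and whose head is not.
In this section, $t$ is called \emph{narrow} if the tails of $E_t$ lie in at most eight cities,
and \emph{wide} otherwise.

\begin{definition}\label{de:sweep}
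Such an arrangement is a \emph{sweep} if it has the following properties.
\begin{itemize}
\item[(a)] The red ends and the blue ends lie in two cyclic intervals with at most two cities in
common. The ends of each color occur in the sequence in the order of their cities along the
respective interval, in one of its two directions.
\item[(b)] For every wide $t$, the set $E_t$ is a bundle with at least two arcs of each color.
\item[(c)] If the tails of two arcs of the same color occur in one order and their heads in the
opposite order, then these arcs are aligned.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:sweep}
There is a polynomial time algorithm that finds $T^*$ whenever $T^*$ has a sweep.
\end{lemma}
\proof
Take two step vectors with the same sum, and regard them as multisets of cities.
List each multiset in cyclic order, with any starting point and in either direction, and pair off
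the two lists.
We call the result a \emph{sorted matching}.
Let $\mathcal{L}$ consist of all single edges and of all forests that are unions of two sorted
matchings.
This list has polynomial size.

Let $F_t$ be the set of arcs with head among the first $t$ ends.
Its ends are the first $t$ ends without the tails of $E_t$.
By (a), $F_t$ is simple whenever $t$ is narrow.
The first and the last value of $t$ are narrow, and the edges set aside can be added at the
very end.
Let $t<t'$ be successive narrow values.
The forest $F_{t+1}$ has at most one edge more than $F_t$.
By Lemma~\ref{le:dp} it suffices to show that $P=F_{t'}\setminus F_{t+1}$ lies in $\mathcal{L}$
when $t'>t+1$.

Consecutive members of $E_{t+1},\ldots,E_{t'-1}$ differ in one arc, so these bundles are all of
one type.
Call a city \emph{inner} if all its $f(v)$ ends occur in the sequence, have the same color, and
occupy positions in $[t+2,t'-1]$.
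By (a), the inner cities of each color form $O(1)$ intervals.
Since $t$ is narrow, all but $O(1)$ of the cities met by $P$ are inner.
An inner city has all its arcs in $P$, unless it is one of the at most eight tail cities
of $E_{t'}$.

Suppose that the bundles diverge.
Let $v$ be an inner city, say with red ends, and let $p$ and $q$ be the positions of its first
and last end.
The bundle $E_{p-1}$ contains two blue arcs, and their red heads lie in distinct cities.
One of them, say $w$, therefore avoids $v$ and has its head after position $q$.
So $w$ belongs to all of $E_{p-1},\ldots,E_q$.
Every arc at $v$ lies in one of these bundles and hence points away from $w$.
This means that exactly one arc enters $v$.
If the bundles converge, then the same argument for the reversed sequence shows that exactly one
arc leaves $v$.
In both cases, the arcs of either color in $P$ have step vectors as their out-degrees and
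in-degrees.

Finally, suppose that two arcs of the same color in $P$ have their tails and heads in opposite
orders.
If the earlier head has position $r$, then both arcs lie in the bundle $E_{r-1}$.
This contradicts (c).
Hence the arcs of each color in $P$ form a sorted matching.
\qed

\subsection{The crossing pair is shortest}
Here $\sX<\sS,\sN$ holds.
Whether two edges cross depends only on the cyclic order of their endpoints.
So by Lemma~\ref{le:forb}, two arcs $(u,v)$ and $(x,y)$ of $T^*$ are not aligned if $u,v,x,y$ are
distinct and lie on the circle in this order, in either direction.

\begin{lemma}\label{le:circle}
Let $I$ and $I'$ be disjoint cyclic intervals, each of which contains at least two edges of $T^*$.
If all these edges are directed clockwise within their intervals, then they form a bundle.
\end{lemma}
\proof
By the preceding remark, no arc in $I$ is aligned with an arc in $I'$.
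Suppose that two arcs $e=(u,v)$ and $e'=(u',v')$ in $I$ are aligned, and let $g$ be any arc in $I'$.
By Observation~\ref{ob:arcs}, some path traverses $e$ and $e'$ forwards and $g$ backwards.

Assume that $g$ comes after both $e$ and $e'$.
Choose the names so that $v$ precedes $v'$ in $I$, and let $x$ be the successor of $v'$ on the path.
If $x$ lies in $I$ before $v'$, then the arc $(x,v')$ is traversed backwards and is aligned
with $g$.
Otherwise $u,v,v',x$ are distinct and in cyclic order, although $(u,v)$ and $(v',x)$ are aligned.
Both cases are impossible.
By reversing the path and the circle, we see that $g$ cannot come before both arcs either.

So all arcs in $I'$ lie between $e$ and $e'$ and are traversed backwards.
In particular, two of them are aligned.
The same argument with $I$ and $I'$ interchanged now places $e$ between these two, which is a
contradiction.
\qed

\begin{theorem}\label{th:xmin}
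The tree problem is polynomially solvable on matrices with $\sX\le\sS,\sN$.
\end{theorem}
\proof
We construct a sweep of $T^*$.
Let $N=n-1$, and place the $2N$ ends on a circle in the order of their cities.
The ends at a city $v$ are put in the order in which their other endpoints appear clockwise
after $v$.
The edges become chords, and any two chords at the same city cross.

A \emph{split} cuts this circle into two halves whose sizes differ by at most two.
A chord is \emph{internal} if its ends lie in the same half, and we direct it counterclockwise
within that half.
The numbers of internal chords in the two halves differ by at most one.
Internal chords from different halves do not cross and hence share no city, so they lie in two
disjoint cyclic intervals of cities.
By Lemma~\ref{le:circle}, the internal chords of a split form a bundle whenever there are at
least four of them.

Number the ends clockwise, and start from the split into $[1,N]$ and $[N+1,2N]$.
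Move the ends
\begin{equation}\label{eq:rotate}
1,\ N+1,\ 2,\ N+2,\ \ldots,\ N,\ 2N
\end{equation}
one by one to the other half.
Each of them is the first end of its old half and becomes the last end of its new half.
We finally return to the initial split, and so we may repeat these moves periodically.
A chord becomes internal when its tail is moved, and it stays internal until its head is moved.
In particular, every edge of $T^*$ receives one direction.

We claim that one of these splits has at most three internal chords.
Otherwise all of them yield bundles, and all bundles are of one type.
By reversing the circle and the moves, we may assume that they diverge.
As $T^*$ has only $n-1$ edges, some city $v$ is not the head of any arc.
Consider the moment at which a half starts with the first end of $v$, and take an internal arc
$w$ of that half.
It lies beyond all ends of $v$ and stays internal while these ends are moved.
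Hence all arcs at $v$ point away from $w$.
But the first edge on the path from $v$ to $w$ is directed out of $v$ and thus towards $w$.
This proves the claim.

It follows that some split with equal halves has at most four internal chords.
Renumber the ends so that this is the initial split, and set these chords aside.
Color the remaining ends in $[1,N]$ red and those in $[N+1,2N]$ blue, and arrange them as in
\eqref{eq:rotate}.
Property (a) is clear.
The set $E_t$ consists of the internal chords of the current split that were not set aside, and
its two colors correspond to the two halves.
The numbers of red and blue arcs in $E_t$ thus differ by at most five.
For wide $t$ we have $|E_t|\ge9$, and (b) follows.

Two arcs $(u,v)$ and $(x,y)$ as in (c) are non-crossing chords, so they have four distinct
endpoints.
If they were not aligned, then $(u,v)$ and $(y,x)$ would be aligned and would exchange to the
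crossing edges $uy$ and $vx$.
This proves (c), and Lemma~\ref{le:sweep} applies.
\qed

\subsection{The nested pair is shortest}
Here $\sN<\sS,\sX$ holds, so that no two aligned arcs of $T^*$ exchange to a nested pair.
By Lemma~\ref{le:gap}, two edges $ij$ and $k\ell$ side by side with $k\ge j+2$ form the longest
pairing of their endpoints, and hence they do not both occur in $T^*$.
So there is an $m<n$ such that all right endpoints in $T^*$ are at least $m$ and all left
endpoints are at most $m+1$.
We call $m$ and $m+1$ the \emph{central} cities.

\begin{lemma}\label{le:nest}
Let $J$ be an interval that contains the central cities, and direct the edges of $T^*$ with
exactly one endpoint in $J$ away from $J$.
Suppose that at least two of these arcs go to the left, that at least two go to the right, and
that not all tails are central.
Then these arcs form a bundle.
\end{lemma}
\proof
We refer to these arcs as \emph{exits}.
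A left exit and a right exit are not aligned, since they either have the same tail or would
exchange to a nested pair.
A \emph{zigzag} consists of four exits $e_1,e_2,e_3,e_4$ that are consecutive among the exits on
some path and go alternately to the two sides.

Suppose that the exits do not form a bundle.
As a path alternately leaves and enters $J$, there are aligned exits $e$ and $e'$ with exactly
one exit between them.
Let $g$ be any exit to the other side that differs from this middle one.
By Observation~\ref{ob:arcs}, some path traverses $e,e'$ forwards and $g$ backwards.
On this path all forward exits go to the side of $e$, and all backward exits go to the side of $g$.
Hence $g$ lies in a zigzag.
By repeating the argument with the pairs $e_1,e_3$ and $e_2,e_4$ of this zigzag, we find that
every exit lies in a zigzag.
We reach a contradiction by showing that all tails in a zigzag are central.
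By symmetry, let $e_1$ and $e_3$ be right exits.

Assume first that the path traverses $e_1$ and $e_3$ forwards.
Write them as $(u,v)$ and $(u',v')$ with $v<v'$, and let $x$ be the successor of $v$.
Since $v>m+1$, the city $x$ is a left endpoint and $x\le m+1$.
Since the next exit on the path is a left exit, $x$ lies to the left of $J$.
Then $(u',v')$ and $(v,x)$ exchange to the nested edges $u'v$ and $v'x$, which is impossible.

So the path enters $J$ along $e_1$ and $e_3$, say by the steps $(v,u)$ and $(v',u')$ with $u<u'$.
The successor $x$ of $u$ differs from $u'$ and does not lie to the right of $J$.
If $x>u$, then $(v',u')$ and $(u,x)$ exchange to the nested edges $v'u$ and $u'x$.
Hence $x<u$.
Thus $u$ is a right endpoint and $u'$ is a left endpoint, which yields $m\le u<u'\le m+1$.
The reversed path enters $J$ along $e_4$ and $e_2$, and the mirror image of this argument shows
that their tails are central as well.
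\qed

\begin{theorem}\label{th:nmin}
The tree problem is polynomially solvable on matrices with $\sN\le\sS,\sX$.
\end{theorem}
\proof
We again construct a sweep, and this time no edge is set aside.
Color the left end of every edge red and its right end blue.
Rank the red ends by decreasing city, and break ties by increasing other endpoint.
Rank the blue ends by increasing city, and break ties by decreasing other endpoint.
The sequence first lists the ends at the central cities and then all other ends, each group by
increasing rank.
Property (a) holds with the intervals $[1,m+1]$ and $[m,n]$.

Let $t$ be wide, so that the first $t$ ends include all central ones.
The number of red arcs minus the number of blue arcs in $E_t$ equals the corresponding
difference for the first $t$ ends.
If one color is ahead by two or more, then all its ends listed so far are central.
Hence, if $E_t$ had at most one arc of some color, its tails would lie in at most three cities.
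So it has two arcs of each color.

Let $J$ be the smallest interval that contains the central cities and the tails of $E_t$.
The head of a red arc $(u,v)\in E_t$ is a blue end that has not been listed yet.
Thus $v>m+1$, and $v$ is at least as large as the tail of every blue arc in $E_t$.
A blue arc $(v,u')\in E_t$ with tail $v$ would have $u'<u$, because its red end has not been
listed.
By our tie-breaking rule, its blue end would then come after the head of $(u,v)$, which is
impossible.
So the red arcs leave $J$ to the right, and symmetrically the blue arcs leave it to the left.
Now Lemma~\ref{le:nest} yields (b).

For (c), consider two arcs of the same color whose tails and heads occur in opposite orders.
They are both increasing or both decreasing.
By the tie-breaking rules, their edges are $uv'$ and $u'v$ with left endpoints $u'<u$ and right
endpoints $v<v'$.
If $u=v$, then the arcs are clearly aligned.
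Otherwise they are aligned as well, since else $(u,v')$ and $(v,u')$ would be aligned and would
exchange to the nested edges $uv$ and $v'u'$.
Lemma~\ref{le:sweep} completes the proof.
\qed

\section{The hard cases of the tree problem}
\label{sec:hard}

\subsection{Demidenko matrices}
\begin{theorem}\label{th:demi}
The tree problem is strongly NP-hard on matrices with $\sS\le\sX$, even if all degrees are at
most three.
\end{theorem}
\proof
We reduce from three-dimensional matching \cite{GJ}.
We are given disjoint sets $U,V,W$ of size $q$ and a set of triples in $U\times V\times W$, and
we ask for $q$ disjoint triples.
We may assume that every element occurs in some triple.

The cities $1,\ldots,2q$ are called \emph{hubs} and represent the elements of $U\cup V$.
They are followed by one \emph{group} of consecutive cities for each $w\in W$.
For every triple $(u,v,w)$ this group contains two consecutive cities, labelled $u$ and $v$.
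An edge between $i$ and $i+1$ is \emph{cheap} if it joins two hubs or two cities of one group.
All other edges are \emph{expensive}.
We let $f(i)$ be the number of cheap edges at $i$, plus one if $i$ is a hub.
These degrees sum to $2n-2$.

A cheap edge between hubs has length $0$.
A cheap edge between $i$ and $i+1$ in a group has length $2i+2$ if both cities belong to the same
triple, and length $2i+1$ otherwise.
An expensive edge $ij$ with $i<j$ has length $M+(j-i)+\eps_{ij}$, where $M=2n^2$.
Here $\eps_{ij}=0$ if $i$ is the hub with which $j$ is labelled, and $\eps_{ij}=1$ otherwise.
The entries never decrease as we move away from the diagonal.
Thus $c_{ij}\le c_{ik}$ and $c_{k\ell}\le c_{j\ell}$ hold for $i<j<k<\ell$, and $\sS\le\sX$ follows.

An $f$-tree misses a cheap edge in every group, as otherwise that group would be a component.
So it has at least $2q$ expensive edges.
If it has exactly $2q$, then it misses one cheap edge per group and no other.
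The expensive edges then form a perfect matching on the hubs and the $2q$ endpoints of the missing
edges.
None of them joins two hubs, since this would close a cycle.
Conversely, every choice of one missing edge per group, together with any bijection between the
endpoints of these edges and the hubs, gives an $f$-tree.
These trees are shorter than $(2q+1)M$, and so one of them is optimal.

Up to an additive constant, the length of such a tree is
\[ \sum\,(2i+1-c_{i,i+1}) ~+~ \sum\eps_{ij}, \]
where the first sum runs over the missing edges and the second over the expensive edges.
This is at least $-q$.
Equality holds if and only if each missing edge selects a triple and each of its endpoints is
joined to the hub given by its label.
Such a tree exists if and only if there are $q$ disjoint triples.
\qed

\subsection{Relaxed Kalmanson matrices}
The preceding proof hides an arbitrary bipartite graph in a block of the matrix.
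The condition $\sN\le\sX$ leaves no room for this, since it orders every block above the diagonal.
We use a planar construction instead.

\begin{theorem}\label{th:relaxed}
The tree problem is strongly NP-hard on matrices with $\sN\le\sX$.
\end{theorem}
\proof
We reduce from the maximum independent set problem in planar graphs \cite{GJ}.
A planar graph has a visibility representation, with disjoint horizontal bars for the vertices and
unobstructed vertical segments for the edges \cite{RT,TT}.
From it we obtain in polynomial time a linear order of the vertices, an interval of
\emph{levels} in $[1,h]$ at which each vertex is \emph{present}, and a level $g$ for each edge at
which its two endpoints are consecutive among the present vertices.
By duplicating all levels we ensure that they are also present and consecutive at level $g+1$.

\smallskip
{\bf Scores.}
The cities will form a left side $[1,m]$ and a right side $[m+1,n]$.
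We always list the cities of a side from the inside outwards, starting at $m$ and at $m+1$,
respectively.
An edge is \emph{short} if it stays on one side, and \emph{long} otherwise.
In a given tree, let $\lambda(v)$ count the short edges from $v$ to cities further out, and let
$e(I)$ count the edges inside an interval $I$.
A \emph{score} is a function of the form
\[ \mu_0+\sum_v\mu_v\,\lambda(v)+\sum_I w_I\,e(I) \]
with polynomially bounded integer coefficients and all $w_I\ge0$.

The value $\lambda(v)$ counts the edges with right endpoint $v$ if $v$ is on the left side, and
those with left endpoint $v$ otherwise.
So a nested pair and the crossing pair on the same four cities contribute equally to it.
Moreover, the nested pair has at least as many edges in $I$ as the crossing pair.
Maximizing a score over all $f$-trees is therefore a tree problem with $\sN\le\sX$ and with
polynomially bounded entries.
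By taking a weighted sum, the same holds for maximizing four scores lexicographically.

\smallskip
{\bf Cells.}
Each side is a sequence of \emph{cells} of three kinds.
Their intended short edges depend on bits.
\begin{itemize}
\item A \emph{spacer} is a single city of any degree, without short edges.
\item A \emph{switch} of size $k\ge2$ consists of the cities
$z_1,y_1,z_2,y_2,\ldots,z_{2k},y_{2k},z_{2k+1}$.
The last city has degree one, and all others have degree two.
It contains all edges $z_iy_i$ and has a bit $\xi$.
For $\xi=0$ it also contains $z_1z_2,z_3z_4,\ldots,z_{2k-1}z_{2k}$.
For $\xi=1$ it contains $z_2z_3,z_4z_5,\ldots,z_{2k}z_{2k+1}$ instead.
\item An \emph{inverter} consists of the cities $x_1,\ldots,x_6$ with degrees $1,2,1,1,2,2$ and
has two bits $\alpha,\beta$.
It contains $x_1x_2$ and $x_3x_5$ if $\alpha=0$, and $x_2x_3$ and $x_4x_5$ if $\alpha=1$.
Furthermore it contains $x_2x_6$ if $\beta=0$, and $x_5x_6$ if $\beta=1$.
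\end{itemize}
An $f$-tree is \emph{legal} if its short edges are the intended ones for some values of the bits.
Then $\xi=2-\lambda(z_1)$, $\alpha=\lambda(x_4)$ and $\beta=\lambda(x_5)$.
Hence every affine function of the bits with small integer coefficients agrees with a score on the
legal trees.

The components formed by the short edges are called \emph{blocks}, and every unit of degree
not used by a short edge is a \emph{port}.
The innermost port of a block is its \emph{inlet}, and its other ports are \emph{outlets}.
As the only exception, one spacer is the \emph{root}, all of whose ports are outlets.
The following counts are immediate from the definitions.
\begin{itemize}
\item A switch has $k+1$ inlets and $k$ outlets.
It has $\xi$ inlets at $z_1$, and it has $i-1+\xi$ outlets up to and including $y_{2i-1}$.
\item An inverter has three inlets and no outlets.
Up to and including $x_1$, $x_2$ and $x_4$ it has $\alpha$, $\alpha+\beta$ and $1+\beta$ inlets,
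respectively.
\end{itemize}

{\bf Generations.}
The cells are grouped into generations $0,\ldots,h+1$.
The even generations lie on the left side and the odd ones on the right side, in increasing order
from the inside outwards.
Generation~$0$ is the root, and generation $h+1$ consists of spacers of degree one.
A generation $g\in[1,h]$ starts with a spacer.
Then it contains, for each vertex present at level $g$ and in the order of the vertices, a switch
of size $k_g=5(h+1-g)$ followed by a spacer.
For every edge $uv$ of level $g$ with $u$ before $v$, we put an inverter into generation $g+1$,
immediately before the switch of $v$.

We number the outlets of generation $g$ and the inlets of generation $g+1$ from the inside
outwards.
We want their totals to be equal, and we want the following ports to get equal numbers.
\begin{itemize}
\item For a vertex present at levels $g$ and $g+1$: the third outlet of its switch in generation
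$g$ and the first inlet of its switch in generation $g+1$.
\item For an edge $uv$ of level $g$: the last outlet of the switch of $u$ and the first inlet of
the inverter, and also the first outlet of the switch of $v$ and the second inlet of the inverter.
\end{itemize}
These pairs come in the same order in both generations, and they cut both lists into stretches.
For an edge $uv$ of level $g$ we give degree one to the spacer between $u$ and $v$ in
generation~$g$, so that the stretch between its two pairs is empty.
The stretch before them has $k_g-4=k_{g+1}+1$ ports in both lists, and the stretch after them has
one port in both lists.
Every other stretch contains a spacer of generation $g$ whose degree is still free.
We balance such a stretch by raising this degree, or by inserting spacers of degree one between
the cells of generation $g+1$.
The first operation creates only outlets and the second only inlets, so the adjustments for
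different values of $g$ do not interfere.

This defines $f$, and the number of cities is polynomial.
For any values of the bits, we may join each outlet of a generation to the equally numbered inlet
of the next generation.
Every block except the root is then attached to exactly one block of the previous generation.
The result is a legal $f$-tree, which we call \emph{canonical}.

\smallskip
{\bf Forcing legal trees.}
The first score is the sum of the following terms:
\[
\begin{array}{ll}
e(G)-\sum_{v\in G}\lambda(v) & \mbox{for every cell $G$,}\\[0.5ex]
-\lambda(y_i) \mbox{~~and~~} e(\{z_i,y_i\})-1 & \mbox{for every switch and $i\le2k$,}\\[0.5ex]
e(\{z_i,y_i,z_{i+1}\})-\lambda(z_i)-\lambda(y_i) & \mbox{for every switch and $i\le2k$,}\\[0.5ex]
e(\{x_1,x_2,x_3\})-1 \mbox{~~and~~} e(\{x_3,x_4,x_5\})-1 & \mbox{for every inverter.}
\end{array}
\]
Each term is at most zero on every $f$-tree; in the last line, two edges would form a whole
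component.
All terms vanish on legal trees.
Consider any $f$-tree on which they all vanish.
Its short edges stay inside the cells.

In a switch, the short edges are all the $z_iy_i$ together with a matching in the path
$z_1,\ldots,z_{2k+1}$.
The edge $z_iz_{i+1}$ has the indicator $\eta_i=\lambda(z_i)-1$.
We add $2\sum_{i\le 2k}\eta_i-\eta_1-\eta_{2k}$ to the second score.
This term is at most $2k-1$, with equality exactly for the two intended matchings.

In an inverter, $x_2$ is joined to exactly one of $x_1,x_3$, and $x_5$ is joined to exactly one of
$x_3,x_4$.
This splits $x_1,\ldots,x_5$ into three paths, each with one unused unit of degree.
Joining two of them, directly or through $x_6$, would create a whole component.
So there is at most one further short edge, and it is incident with $x_6$.
We add $\lambda(x_2)+\lambda(x_3)+\lambda(x_5)$ to the second score.
This term counts the short edge at $x_3$, if there is one, and the edges $x_2x_6$ and $x_5x_6$.
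It is at most two, with equality exactly in the four intended states.

Hence the trees that maximize the first and then the second score are precisely the legal trees.

\smallskip
{\bf Tests.}
Let $p$ be a city in generation $g$, let $q$ be a city in generation $g+1$, and let $I$ be the
interval with ends $p$ and $q$.
In a legal tree, let $a(p)$ count the outlets of generation $g$ in $I$, let $b(q)$ count the inlets
of generation $g+1$ in $I$, and let $A$ count the inlets of generations $1,\ldots,g$ in $I$.
We claim that the number $L$ of long edges inside $I$ satisfies
\begin{equation}\label{eq:test}
L~\le~A+\min\{a(p),b(q)\}.
\end{equation}
Indeed, $I$ contains the generations $0,\ldots,g-1$ entirely, and the outlets of each generation
are as many as the inlets of the next.
So $I$ has exactly $A+a(p)$ ports on the side of $p$.
Furthermore, exactly $1+A+b(q)$ blocks have a port in $I$, and the long edges form a forest on
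these blocks.
This proves \eqref{eq:test}.
For canonical trees it holds with equality.

The quantities $A$, $a(p)$, $b(q)$ and $e(I)-L$ are affine functions of the bits.
Therefore $L-A-a(p)$ agrees with a score on the legal trees.
By \eqref{eq:test} it is at most zero.
If it vanishes, then $a(p)\le b(q)$, and for canonical trees the converse holds as well.
In the same way, $L-A-b(q)$ tests whether $b(q)\le a(p)$.
The third score is the sum of the tests for the following conditions, where the argument of $a$
lies in generation $g$ and that of $b$ in generation $g+1$.
\begin{itemize}
\item For a vertex present at levels $g$ and $g+1$ we require $a(y_5)=b(z_1)$ in its two switches.
By our numbering, this says that the two switches have the same bit.
\item For an edge $uv$ of level $g$, its inverter, and $k=k_g$, we require $a(y_{2k-1})\le b(x_1)$
and $a(z_{2k+1})=b(x_2)$ in the switch of $u$, and $a(y_1)\le b(x_4)$ in the switch of $v$.
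By our numbering, this says that $\xi_u\le\alpha$, $\alpha+\beta=1$ and $\xi_v\le\beta$.
\end{itemize}
If a legal tree has third score zero, then every vertex has a well-defined bit, and the vertices
with bit $1$ form an independent set.
Conversely, every independent set arises in this way from a canonical tree, with $\alpha=\xi_u$
and $\beta=1-\xi_u$ in the inverter of $uv$.
As the fourth score we take the sum of the bits of one switch per vertex.
A lexicographically optimal tree then yields a maximum independent set.
\qed

\section{Final remarks}
\label{sec:remarks}
Theorems~\ref{th:kalm}, \ref{th:veen}, \ref{th:xmin} and~\ref{th:nmin} give the first three rows
of Table~\ref{tab:main}.
Theorems~\ref{th:path}, \ref{th:demi} and~\ref{th:relaxed}, together with \cite{CDW}, give the
fourth row.
This completes the proof of Theorem~\ref{th:main}.

We have aimed at polynomiality only.
The exponents that result from Lemma~\ref{le:dp} are large, and it would be good to have
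recursions of low degree for the individual classes.
Our second hardness proof uses spacers of unbounded degree, and it does not settle the tree
problem on relaxed Kalmanson matrices with degrees at most three.
We also leave open whether Theorem~\ref{th:veen} survives if the Van der Veen condition is
required only for $k=j+1$.

\medskip
\end{document}
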